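# The Moving Average in LoCo Is Worth a Factor $d^2$: Tight Complexity of Adam with Low-Bit Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** LoCo feeds low-bit gradients to an unmodified Adam and compensates them with a moving average of past rounding errors. Its published guarantee does not distinguish this rule from classical error feedback. We determine what the average is worth. Under coordinate-wise smoothness and noise bounds, we study the leading constant of the $\epsilon^{-4}$ complexity of reaching $\ell_1$ gradient norm $\epsilon$, with $d$ parameters, $N$ nodes and $p$-bit messages. For every averaging weight in $(0,1)$, three quantization levels attain the bound of uncompressed Adam, including its linear speedup in $N$. Stochastic rounding loses a worst-case factor $\Theta(1+d2^{-p})$. Classical error feedback loses $\Theta(1+d^2\min\{1,N4^{-p}\})$, so at a fixed bit width it has the worst-case complexity of SGD. The same construction raises the known separation between adaptive methods and SGD from $d$ to a tight $d^2$.

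## 1 Introduction

Data-parallel training spends much of its time exchanging gradients. A common remedy is to round them to a few bits and add each rounding error to the next gradient [2]. For SGD, this error feedback confines the cost of compression to higher-order terms [3], [4].

The LoCo adaptor of Xie, Lin, Toh and Zhou [1] places such a rule in front of Adam [5]. It uses one fixed-point grid for all coordinates, and it replaces the last error by a moving average with weight $\beta$. The choice $\beta=1$ is classical error feedback. The ablation in [1] finds that classical feedback barely helps and that averaging does. Yet Theorem 2 of [1] has the same conclusion for both. We ask whether the moving average changes the complexity of training, and by how much.

The answer lies in Adam's second moment. Error feedback controls the sum of the messages, but Adam also reads the sum of their squares. If compression inflates the squares on coordinates with little noise, those coordinates lose the large steps that give Adam its advantage.

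**Contribution.** Theorem 1 shows that LoCo with any $\beta\in(0,1)$ and ternary messages has leading constant at most
$$(2+\gamma)\,F\|\mathbf L\|_1\|\boldsymbol\sigma\|_1^2/N,$$
for any prescribed $\gamma>0$. Here $F$ is the initial gap, and $\mathbf L$ and $\boldsymbol\sigma$ collect the coordinate-wise smoothness and noise levels. The bound contains neither $d$, nor the grid step, nor Adam's stabilizer.

Theorem 2 gives matching upper and lower bounds for uncompressed Adam, stochastic rounding, classical error feedback and SGD. At a fixed bit width, removing the moving average costs a factor of order $d^2$ in the worst case, even after the learning rate, grid, momentum and stabilizer are retuned.

## 2 Preliminary and Related Work

### 2.1 Error-feedback Compression

The closest guarantees are those of LoCo [1] and Comp-AMS [6]; the latter has a linear speedup. Both replace the preconditioner by uniform upper and lower bounds, which gives SGD-type estimates in the $\ell_2$ norm. Converting these to $\ell_1$ costs a factor $d^2$ in complexity. For fixed-point rounding, we show that this loss is real when $\beta=1$ and absent when $\beta<1$.

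The conflict between error feedback and Adam's nonlinearity was noted in [7], [8], which respond by changing the optimizer or the protocol. Damped or filtered error memories appear before LoCo in [9], [10]. We know of no earlier complexity separation between such memories and classical feedback for Adam.

### 2.2 Coordinate-wise Adaptivity

Our assumptions and stationarity measure follow [11]. Without compression, bounds of the form in Theorem 1 are known, up to logarithms, for AdaGrad [12], [13] and Adam [14]. Jiang, Maladkar and Mokhtari [12] prove that AdaGrad can beat constant-step SGD by a factor $d$, and [15] studies the corresponding comparison for SignSGD. Our lower bound for SGD gives the factor $d^2$.

### 2.3 Borrowed Ideas

We use virtual iterates [3], [4] and the convexity identity behind Krasnosel'skii–Mann averaging [16]. For one node and Brownian input, the factor $(1-\beta)/\beta$ in Lemma 3 corresponds to the variance ratio in the uncertainty-zones model of tick prices [17], [18]. We need a version for many nodes whose noise depends on the optimization history.

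That noise can keep SGD from decreasing the objective is an idea of Drori and Shamir [19]. We obtain this effect in a single coordinate with a Büttiker–Landauer ratchet [20], [21].

## 3 Low-Bit Communication Rules

### 3.1 Gradient Compression

At iteration $k$, node $n\in\{1,\dots,N\}$ draws a stochastic gradient $g_k^n\in\mathbb R^d$ and sends a message $q_k^n$. Vector operations are element-wise. Let $Q$ round to the nearest point of the grid $\Delta\cdot\{-2^{p-1},\dots,2^{p-1}-1\}$, with $p\ge2$ and ties broken toward zero. Starting from $e_0^n=0$, set
$$
q_k^n=Q(g_k^n+e_k^n),\qquad e_{k+1}^n=(1-\beta)e_k^n+\beta\,(g_k^n+e_k^n-q_k^n).\tag{1}
$$
We call (1) **LoCo** when $0<\beta<1$, and **classical error feedback (EF)** when $\beta=1$. **Stochastic rounding (SR)**, as in [22], keeps no error and rounds $g_k^n$ independently and without bias to a neighbouring grid point.

The algorithm in [1] also rounds the stored error and resets it periodically. We omit both steps. The theorems of [1] already let the storage error vanish with $\epsilon$. If the error is zeroed every $T_c$ steps, a noiseless slope below $\Delta/(2T_c)$ is never transmitted, so a fixed period would prevent convergence.

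### 3.2 Model Update

Let $\tilde g_k$, $\bar g_k$ and $\bar e_k$ be the averages of $q_k^n$, $g_k^n$ and $e_k^n$ over the nodes. With $m_0=v_0=0$, Adam runs for $T$ iterations:
$$
\begin{aligned}
m_{k+1}&=(1-\beta_1)m_k+\beta_1\tilde g_k,& v_{k+1}&=(1-\beta_2)v_k+\beta_2\tilde g_k^2,\\
a_k&=(v_k+\delta)^{-1/2},& \theta_{k+1}&=\theta_k-\eta\,a_{k+1}m_{k+1}.
\end{aligned}\tag{2}
$$
We take $\beta_2=\nu/\sqrt T\le1$, the order used in [1]. A *tuning* is a choice of $\Delta,\nu,\delta>0$ and $\beta_1\in(0,1]$ that does not depend on $T$. The learning rate $\eta$ may depend on $T$ arbitrarily.

### 3.3 Discussion and Comparison

Informally, consider centered noise of size $\sigma\ll\Delta$. After EF sends $+\Delta$, its error lands next to the threshold for sending $-\Delta$. The next sample can easily undo the message. Such pairs cancel in the sum, but each contributes $2\Delta^2$ to the sum of squares.

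Under LoCo, the error lands at distance about $\min\{\beta,1-\beta\}\Delta$ from the nearer threshold. The next message then takes about $\Delta^2/\sigma^2$ steps, so the mean square stays of order $\sigma^2$.

## 4 Convergence Guarantee

Fix $F>0$, $L_i>0$ and $0<\sigma_i\le c_\infty$. Write $\|x\|_L^2=\sum_iL_ix_i^2$ and $\|x\|_*^2=\sum_ix_i^2/L_i$. Let $\mathbb E_k$ denote expectation given the history before iteration $k$, and put $\mu_k=\nabla f(\theta_k)$.

**Assumption 1 (Smoothness).** $\|\nabla f(x)-\nabla f(y)\|_*\le\|x-y\|_L$ for all $x,y$, and $f(\theta_0)-\inf f\le F$.

**Assumption 2 (Noise).** Given the history, $g_k^1,\dots,g_k^N$ are i.i.d. with mean $\mu_k$. Coordinate $i$ has conditional variance at most $\sigma_i^2$, and $\|g_k^n\|_\infty\le c_\infty$.

**Assumption 3 (No overflow).** $(2^{p-1}-1)\Delta\ge c_\infty$.

A *problem* is an objective and an oracle satisfying Assumptions 1 and 2. The oracle is *memoryless* if its law depends only on $\theta_k$. Define
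$$
G=\frac1T\sum_{k<T}\mathbb E\|\mu_k\|_1,\qquad
\mathcal C=\inf_{\text{tunings}}\ \limsup_{T\to\infty}\ \inf_{\eta>0}\ \sup_{\text{problems}}\ TG^4,\qquad
\mathcal C_0=\frac{F\|\mathbf L\|_1\|\boldsymbol\sigma\|_1^2}{N},
$$
where tunings must satisfy Assumption 3. Thus $\mathcal C$ is the leading constant in the number $\mathcal C\epsilon^{-4}$ of iterations needed for $G\le\epsilon$.

Throughout, $K$ denotes a constant that may change from line to line. It may depend on $d,N,F,\mathbf L,\boldsymbol\sigma,c_\infty,\beta$ and the tuning. It never depends on $T$, $\eta$ or the problem.

### 4.1 LoCo-integrated Adam

**Theorem 1.** For each $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. Let Assumptions 1–3 hold, let $\gamma\in(0,1]$, and let $\delta\le\gamma^2\|\boldsymbol\sigma\|_1^2/(C_\beta Nd^2)$.

**(a)** If $\Delta\ge C_\beta\sqrt N\,c_\infty/\gamma$, then all messages lie in $\{-\Delta,0,\Delta\}^d$. A learning rate $\eta\propto T^{-1/2}$ gives, for every problem,
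$$
G\le\Big(\frac{(2+\gamma)\,\mathcal C_0}{T}\Big)^{1/4}+\frac K{\sqrt T}.
$$
Hence LoCo has $\mathcal C\le2\mathcal C_0$ for every $p\ge2$.

**(b)** On an arbitrary grid, the same bound holds with $C_\beta N^2$ in place of $2+\gamma$.

The proof is in Appendix A.2. The value $2\mathcal C_0$ is also our upper bound for uncompressed Adam. For fixed $\beta$, the constant $K$ in this theorem is polynomial in the parameters and their reciprocals.

Part (a) asks for a coarse grid. On such a grid two nodes rarely send at the same step, which yields the linear speedup. Part (b) shows that the leading term is free of $d$ on every grid.

### 4.2 Adam without the Moving Average

For $d\ge2$, consider the parameters
$$
F=c_\infty=L_1=\sigma_1=1,\qquad L_i=\sigma_i=\frac1{d-1}\quad(i\ge2),\tag{3}
$$
for which $\mathcal C_0=8/N$.

**Theorem 2.** Whenever $c_\infty\le\|\boldsymbol\sigma\|_1$, the ratio $\mathcal C/\mathcal C_0$ is at most an absolute constant times the entry below. Under (3), it is also at least a positive absolute constant times that entry.

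| Method | Order of $\mathcal C/\mathcal C_0$ |
|---|---|
| Adam, uncompressed | $1$ |
| Adam with SR | $1+d\,2^{-p}$ |
| Adam with EF | $1+d^2\min\{1,N4^{-p}\}$ |
| SGD, uncompressed | $d^2$ |

The lower bounds use memoryless oracles, except the one for EF. If only memoryless oracles are allowed, EF still has $\mathcal C/\mathcal C_0=\Omega(1+d2^{-p})$ under (3).

The proof is in Appendix A.3.

### 4.3 Comparison and Scope

Under (3) with $d$ large, staying within a constant factor of uncompressed Adam takes $\log_2d\pm O(1)$ bits with SR and $\log_2(d\sqrt N)\pm O(1)$ bits with EF. LoCo needs three levels.

These results concern the leading term as $T\to\infty$, with one scale shared by all coordinates. The lower bounds do not cover fixed $\beta_2$, or $\beta_1\to0$ as in the analysis of [1]. The $d^2$ bound for EF uses history-dependent noise, and our proof of it needs a very long horizon.

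## 5 Conclusion

LoCo's moving average preserves the second moments on which Adam's adaptivity rests. At a fixed bit width, its worst-case value is a factor of order $d^2$, which is the whole gap between Adam and SGD. For memoryless oracles, the exact order of EF between $d$ and $d^2$ remains open.

## Appendix A: Detailed Theoretical Analysis

This appendix states six lemmas and derives the theorems from them. Appendix B proves the lemmas.

### A.1 Auxiliary Lemmas

Write $\langle X\rangle=\frac1T\sum_{k<T}\mathbb EX_k$ and $\omega=G+T^{-1/2}\le K$. When a single coordinate is considered, we drop its index.

For sequences bounded by $K$, write $X\preceq Y$ if there is a potential $P_k$, determined by the history before iteration $k$, such that $|P_k|\le K$ and
$$
\mathbb E_k[X_k+P_{k+1}-P_k]\le\mathbb E_kY_k+K|\mu_k|.
$$
Write $X\simeq Y$ if both directions hold. These relations are transitive and respect sums and positive multiples. Assumption 2 gives
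$$(g^n)^2\simeq N\bar g^2\preceq\sigma^2.$$

Put $y_k=\tilde g_k$ for SR and $y_k=\bar g_k$ for the other rules. Then $\mathbb E_ky_k=\mu_k$ and $\mathbb E_ky_k^2\ge\mathbb E_k\bar g_k^2$.

**Lemma 1 (Virtual iterates).** Under (1), $\|e_k^n\|_\infty\le\Delta/2$ and $e_{k+1}^n=e_k^n+\beta(g_k^n-q_k^n)$. For every rule there are points $x_k$, determined by the history, with $x_0=\theta_0$ and
$$
x_{k+1}=x_k-\eta a_ky_k+r_k,\qquad \|x_k-\theta_k\|\le K\eta,\qquad\|r_k\|\le K\eta/\sqrt T.
$$

**Lemma 2 (Averaging).** Let $V,B\ge0$ be constants.

1. If $\tilde g^2\preceq V$, then $\langle v\rangle\le V+K\omega$ and $\langle(v-V)_+^2\rangle\le K\omega$.
2. If $V\preceq\tilde g^2$, then $\langle(V-v)_+^2\rangle\le K\omega$.
3. If $y^2\preceq B(\tilde g^2+\delta)$, then $\langle a^2y^2\rangle\le B+K\omega$.

**Lemma 3 (Second moment of LoCo).** For $\beta\in(0,1)$, every coordinate satisfies
$$A_-\tilde g^2\preceq\bar g^2\preceq A_+\tilde g^2$$
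with the following constants.

1. On every grid, $A_-=(1-\beta)/(4N)$ and $A_+=1+N/\beta$.
2. Let $\rho=c_\infty/\Delta$. There is $C'_\beta$ such that, if $\kappa:=C'_\beta(\rho+N\rho^2)\le\frac12$, then messages are ternary and one may take $A_\pm=(1\pm\kappa)(1-\beta)/\beta$.

**Lemma 4 (Upper bound).** Suppose $\tilde g_i^2\preceq V_i$ and $y_i^2\preceq B_i(\tilde g_i^2+\delta)$, with $B_i>0$, for all coordinates and problems. Then some $\eta\propto T^{-1/2}$ gives $G\le(\mathcal U/T)^{1/4}+K/\sqrt T$, where
$$
\mathcal U=2F\Big(\sum_iL_iB_i\Big)\Big(\sum_i\sqrt{V_i+\delta}\Big)^2 .
$$
For SGD the same conclusion holds with $\mathcal U=2Fd^2\sum_iL_i\sigma_i^2/N$.

The hard oracles treat coordinates independently. In a coordinate with noise level $\sigma$, choose $0<b\le\sigma$ and a centered *base law* on $b\mathbb Z\cap[-\sigma,\sigma]$. Each node independently returns $b\operatorname{sgn}\mu_k$ with probability $|\mu_k|/b$, and otherwise samples the base law. Our objectives will have $|\mu_k|\le b$, so Assumption 2 holds.

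**Lemma 5 (Hard noise).**

1. For EF and SR there is $b\in[\sigma/3,\sigma]$ with the following properties, where $V=b\max\{b,\Delta\}/N$. If the base law is always uniform on $\{\pm b\}$, then $\tilde g^2\simeq V$. If the history selects at each step either this law or the point mass at $0$, then $\tilde g^2\preceq V$. Without compression, both statements hold with $b=\sigma$ and $V=\sigma^2/N$.
2. For EF there are $b>0$ and a history-dependent base law with $\Delta^2/2\preceq\tilde g^2$.

**Lemma 6 (Lower bound).** Consider Adam with EF, SR or no compression. Take $b_1,V_1$ from Lemma 5(1) for coordinate 1. For each $i\ge2$, take a noise from Lemma 5 with $V_i\preceq\tilde g_i^2$. Then
$$
\liminf_{T\to\infty}\ \inf_\eta\ \sup_{\text{problems}}TG^4\ \ge\ \frac{FL_1b_1^2}{1500\,N(V_1+\delta)}\Big(\sum_{i\ge2}\sqrt{V_i+\delta}\Big)^2 .
$$
For SGD the right side is $FL_1\sigma_1^2(d-1)^2/(1500N)$. The hard oracles are memoryless unless Lemma 5(2) is used.

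### A.2 Proof of Theorem 1

By Lemma 3, Lemma 4 applies with $V_i=\sigma_i^2/(NA_-)$ and $B_i=A_+$. Therefore
$$
\mathcal U\le2\,\frac{A_+}{A_-}\,\mathcal C_0\Big(1+\frac{d\sqrt{NA_-\delta}}{\|\boldsymbol\sigma\|_1}\Big)^2
\le2\,\frac{A_+}{A_-}\,\mathcal C_0\Big(1+\frac{\gamma}{\sqrt{\beta C_\beta}}\Big)^2,
$$
where we used $A_-\le1/\beta$.

In case (a), $\kappa\le2C'_\beta\gamma/C_\beta$ and $A_+/A_-=(1+\kappa)/(1-\kappa)$. In case (b), $A_+/A_-\le8N^2/(\beta(1-\beta))$. A sufficiently large $C_\beta$ gives both claims. ∎

### A.3 Proof of Theorem 2

*Upper bounds.* Take $\Delta=c_\infty/(2^{p-1}-1)\le2^{2-p}\|\boldsymbol\sigma\|_1$ and apply Lemma 4.

Without compression, use $V_i=\sigma_i^2/N$ and $B_i=1$, and let $\delta\to0$. This gives $\mathcal C\le2\mathcal C_0$. For SGD, the lemma gives $\mathcal C\le2d^2\mathcal C_0$.

SR adds variance at most $\Delta|g|$, and $\mathbb E_k|g|\le\sigma+|\mu_k|$. So we may use $V_i=(\sigma_i^2+\Delta\sigma_i)/N$ and $B_i=1$. Letting $\delta\to0$ and applying Cauchy–Schwarz gives
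$$\mathcal C\le4\mathcal C_0\big(1+d\Delta/\|\boldsymbol\sigma\|_1\big).$$

For EF, Lemma 1 gives $|\tilde g-\bar g|\le\Delta$, so we may use $V_i=2\sigma_i^2/N+2\Delta^2$. With $\delta=\Delta^2$ and $B_i=2$,
$$\mathcal C\le24\,\mathcal C_0\big(1+Nd^2\Delta^2/\|\boldsymbol\sigma\|_1^2\big).$$
With $B_i=\sigma_i^2/(N\delta)$ and $\delta\to\infty$, we get $\mathcal C\le2d^2\mathcal C_0$. The smaller of these two bounds has the claimed order.

*Lower bounds.* Fix any tuning under (3). Assumption 3 gives $\Delta\ge2^{-p}$. Use the same noise in all coordinates $i\ge2$. Since $b_1\ge1/3$, the bound of Lemma 6 is at least
$$
\frac{(d-1)^2}{13500\,N}\,\min\{1,V_2/V_1\}\tag{4}
$$
for every $\delta$.

Without compression, $V_2/V_1=(d-1)^{-2}$. For SR and EF, $V_1\le\max\{1,\Delta\}/N$, and Lemma 5(1) gives
$$
\frac{V_2}{V_1}\ge\frac{\sigma_2\max\{\sigma_2,\Delta\}}{9\max\{1,\Delta\}}\ge\frac{\sigma_2\max\{\sigma_2,2^{-p}\}}9 .
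$$
Then (4) is $\Omega((1+d2^{-p})/N)$.

For EF, Lemma 5(2) also allows $V_2=\Delta^2/2$, so that $V_2/V_1\ge N4^{-p}/2$. The larger of the two EF bounds has the claimed order. The SGD bound is immediate from Lemma 6. ∎

## Appendix B: Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 1

If $|e|\le\Delta/2$, then $|g+e|\le c_\infty+\Delta/2$. By Assumption 3, the rounding error is at most $\Delta/2$. Induction in (1) gives the bound on $e$, and expanding (1) gives the recursion. Hence $q,m,v,a$ and $1/a$ are bounded by $K$, and $|a_{k+1}-a_k|\le K/\sqrt T$.

Set
$$u_k=\frac{\bar e_k}\beta+\frac{1-\beta_1}{\beta_1}m_k,$$
omitting the first term for rules without feedback. Then $m_{k+1}=y_k+u_k-u_{k+1}$. The points $x_k=\theta_k-\eta a_ku_k$ satisfy
$$
x_{k+1}=\theta_k-\eta a_{k+1}(y_k+u_k)=x_k-\eta a_ky_k-\eta(a_{k+1}-a_k)(y_k+u_k).
$$
The last term is $r_k$. ∎

### B.2 Proof of Lemma 2

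Let $\varphi\ge0$ be bounded by $K$ and $K$-Lipschitz on the range of $v$. Put $w_k=\varphi(v_k)$. Since $|w_{k+1}-w_k|\le K/\sqrt T$, summation by parts gives $|\sum_kw_k(P_{k+1}-P_k)|\le K\sqrt T$. Therefore
$$
X\preceq Y\quad\Longrightarrow\quad\langle wX\rangle\le\langle wY\rangle+K\omega.\tag{5}
$$
An antiderivative of $\varphi$, evaluated along $v_k$, has increments $\beta_2w_k(\tilde g_k^2-v_k)+O(K\beta_2^2)$. Summing and dividing by $\beta_2T$ gives
$$
|\langle w\tilde g^2\rangle-\langle wv\rangle|\le K/\sqrt T.\tag{6}
$$
Combine (5) and (6). Use $\varphi=1$ and $\varphi=(v-V)_+$ for part 1, $\varphi=(V-v)_+$ for part 2, and $\varphi=1/(v+\delta)$ for part 3. ∎

### B.3 Proof of Lemma 3

**Step 1: one node.** Write $e'$ for the next error and $h=g+e$. Let $D=h^2-(h-q)^2$, which is nonnegative because $0$ is a grid point. Squaring the convex combination in (1) gives
$$e'^2=(1-\beta)e^2+\beta(h-q)^2-\beta(1-\beta)(q-g)^2.$$
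Rearranging,
$$
(1-\beta)(q-g)^2+D=g^2+2eg+\frac{e^2-e'^2}\beta\ \simeq\ g^2.\tag{7}
$$

**Step 2: arbitrary grids.** By (7), $q^2\le2g^2+2(q-g)^2\preceq4g^2/(1-\beta)$. Hence
$$\tilde g^2\le\frac1N\sum_n(q^n)^2\preceq\frac{4N}{1-\beta}\,\bar g^2.$$
For the other direction, square the identity $\bar e/\beta+\bar g=\bar e'/\beta+\tilde g$. This gives $\bar g^2\simeq\tilde g^2+2\bar e'\tilde g/\beta$. Since $\tilde g\in(\Delta/N)\mathbb Z$, we have $2|\bar e'\tilde g|\le\Delta|\tilde g|\le N\tilde g^2$. Part 1 follows.

**Step 3: one node on a coarse grid.** From now on, $C$ denotes constants depending only on $\beta$. Let $\beta_*=\min\{\beta,1-\beta\}$. We may assume $\rho\le\beta_*/2$, so messages are ternary.

If $q\ne0$, then $2|e|\le|q|$ and $|g|\le\rho|q|$. Thus in all cases
$$0\le D=2qg+q(2e-q)\le2qg\le2\rho q^2.$$
Relation (7) can be written as $(1-\beta)q^2+D-2(1-\beta)qg\simeq\beta g^2$. Put $\Sigma=\sum_n(q^n)^2$. Summing over the nodes gives
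$$
(1-\beta-2\rho)\,\Sigma\preceq\beta N^2\bar g^2\preceq(1-\beta+2\rho)\,\Sigma.\tag{8}
$$

If $q=\Delta$, then $e$ is within $\rho\Delta$ of $\Delta/2$, and $h-q$ is within $\rho\Delta$ of $-\Delta/2$. So $e'$ is within $\rho\Delta$ of $(1-2\beta)\Delta/2$. By symmetry,
$$
q\ne0\quad\Longrightarrow\quad\Delta/2-|e'|\ge\beta_*\Delta/2.\tag{9}
$$

**Step 4: a barrier in the quadrant.** We construct a positive, bounded, Lipschitz function $W$ on $[-2,\infty)^2$ such that, for $z\in[0,\infty)^2$,
$$
W(z)\le|z|^{-2},\qquad\mathbb EW(z+\zeta)\le W(z).\tag{10}
$$
The second inequality is required for every centered $\zeta\in[-2,2]^2$ whose covariance is a multiple $tI$ of the identity.

The function $z_1z_2|z|^{-4}$ is harmonic, and the Laplacian of $|z|^{-3}$ is $9|z|^{-5}$. Their third derivatives are homogeneous of degrees $-5$ and $-6$. Hence there is an absolute $c_1\ge6$ such that, for $|z|\ge6$ and $\zeta\in[-2,2]^2$, their second-order Taylor remainders are at most $\frac{c_1}2|\zeta|^2|z|^{-5}$ and $\frac{c_1}2|\zeta|^2|z|^{-6}$.

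Put $W_0(z)=z_1z_2|z|^{-4}-c_1|z|^{-3}$. For $|z|\ge c_1$,
$$
\mathbb EW_0(z+\zeta)-W_0(z)\le t|z|^{-5}\Big(-\frac92c_1+c_1+\frac{c_1^2}{|z|}\Big)\le0 .
$$
Also $W_0>0$ on $[2c_1,\infty)^2$, because $z_1z_2/|z|\ge\min\{z_1,z_2\}/\sqrt2$. The translate $W(z)=W_0(z_1+2c_1+2,\ z_2+2c_1+2)$ has the required properties.

**Step 5: simultaneous messages.** Consider nodes 1 and 2, and fix signs $s_1,s_2$. Define two planar vectors by
$$
Z_j=\frac{\Delta/2-s_je^j}{\beta c_\infty}\ge0,\qquad\xi_j=-\frac{s_jg^j}{c_\infty}\in[-1,1]\qquad(j=1,2).
$$
The samples are conditionally i.i.d., so the conditional covariance of $\xi$ is a multiple of the identity. Also $|\mathbb E_k\xi|\le K|\mu_k|$. By (10) and the Lipschitz property,
$$\mathbb E_kW(Z+\xi)\le W(Z)+K|\mu_k|.$$

Let $Z'$ be the next value of $Z$, and let $\mathcal B=\{q^1=s_1\Delta,\ q^2=s_2\Delta\}$.

- If neither node sends, then $Z'=Z+\xi$.
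- If either node sends, then (9) gives $|Z'|\ge1/(C\rho)$, so $W(Z')\le C\rho^2$.
- On $\mathcal B$ we have $Z\in[0,1/\beta]^2$, so $W(Z+\xi)\ge1/C$.

In every case,
$$
C^{-1}\mathbf 1_{\mathcal B}+W(Z')\le W(Z+\xi)+C\rho^2\,\frac{(q^1)^2+(q^2)^2}{\Delta^2}.
$$
Use $W(Z)$ as a potential and sum over the four sign choices. This gives $|q^1q^2|\preceq C\rho^2((q^1)^2+(q^2)^2)$. Summing over all pairs of nodes,
$$
(1-CN\rho^2)\,\Sigma\preceq N^2\tilde g^2\preceq(1+CN\rho^2)\,\Sigma .
$$
Together with (8), this proves part 2 for a large enough $C'_\beta$. ∎

### B.4 Proof of Lemma 4

Let $\eta=\lambda/\sqrt T$ with $\lambda=(2F/\sum_iL_iB_i)^{1/2}$. By Lemma 1, $\|\nabla f(x_k)-\mu_k\|\le K/\sqrt T$ and $\|r_k\|\le K/T$. Smoothness then gives
$$
\mathbb E_kf(x_{k+1})\le f(x_k)-\eta\sum_ia_{k,i}\mu_{k,i}^2+\frac{\eta^2}2\sum_iL_ia_{k,i}^2\mathbb E_ky_{k,i}^2+\frac KT\big(\|\mu_k\|_1+T^{-1/2}\big).
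$$
Sum over $k$ and apply Lemma 2(3):
$$
\Big\langle\sum_ia_i\mu_i^2\Big\rangle\le T^{-1/2}\Big(\sqrt{2F\textstyle\sum_iL_iB_i}+K\omega\Big).
$$
Jensen's inequality and Lemma 2(1) give $\langle1/a_i\rangle\le\sqrt{V_i+\delta}+K\omega$. By Cauchy–Schwarz and $\omega\le K$,
$$
G^2\le\Big\langle\sum_i\frac1{a_i}\Big\rangle\Big\langle\sum_ia_i\mu_i^2\Big\rangle\le\sqrt{\frac{\mathcal U}T}+\frac{KG}{\sqrt T}+\frac KT .
$$
Solving for $G$ proves the claim. For SGD, repeat the argument with $x_k=\theta_k$, $a\equiv1$ and $B_i=\sigma_i^2/N$. ∎

### B.5 Proof of Lemma 5

The replacement by $b\operatorname{sgn}\mu_k$ changes the conditional expectation of any bounded quantity by at most $K|\mu_k|$. It also keeps the samples in $b\mathbb Z$. So it suffices to find potentials for the base laws.

**Part 1.** The uncompressed case is immediate. If $\Delta\le\sigma$, take $b=\Delta\lfloor\sigma/\Delta\rfloor$. The samples then lie on the grid, so $q=g$ and the claim follows.

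Otherwise take $b=\Delta/M$, where $M$ is the least odd integer with $M\ge\Delta/\sigma$. Then $b\ge\sigma/3$. Under SR, a sample $\pm b$ produces $\mathbb Eq^2=b\Delta$, which proves the claim for SR.

Under EF, the errors lie in $b\mathbb Z\cap(-\Delta/2,\Delta/2)$, which we identify with $\mathbb Z_M$. The vector $\mathbf e=(e^1,\dots,e^N)$ performs a random walk on $\mathbb Z_M^N$ with steps $(\pm1,\dots,\pm1)$. The walk is irreducible because $M$ is odd, and its stationary law is uniform.

In stationarity the messages are independent, and each equals $\pm\Delta$ with probability $1/(2M)$ per sign. Hence the stationary mean of $\tilde g^2$ is $b\Delta/N=V$. The Poisson equation of a finite irreducible chain gives a function $P$ with
$$\mathbb E[\tilde g^2+P(\mathbf e')-P(\mathbf e)\mid\mathbf e]=V.$$
This proves $\tilde g^2\simeq V$. When the base law is the point mass at $0$, the left side equals $0\le V$, which proves the second statement.

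**Part 2.** Take $b=\Delta/M$ with $M$ odd and large. Let $J=\lfloor\sigma/b\rfloor$, and let $t=(\Delta-b)/2$ be the largest possible error. Let $\mathcal S$ consist of the two states $\pm(t,\dots,t)$. Define the base law as follows.

- At $(t,\dots,t)$, it equals $b$ with probability $J/(J+1)$, and $-Jb$ otherwise. At $-(t,\dots,t)$, use the mirror image.
- Outside $\mathcal S$, let $n$ be the first node with $e^n<t$, and put $s=\min\{t-e^n,Jb\}$. The law is uniform on $\{-s,0,s\}$.

Outside $\mathcal S$, with probability $3^{-N}$ node $n$ draws $s$ and all other nodes draw $0$. Since $Jb\ge\sigma/2$, at most $j=N\lceil2\Delta/\sigma\rceil$ such steps in a row reach $\mathcal S$. So the mean hitting time $\tau(\mathbf e)$ of $\mathcal S$ is at most $\tau^*=j3^{Nj}$, which does not depend on $M$. Choose $M$ so that $J\ge N(\tau^*+2)$.

Use the potential $P=\Delta^2\tau/2$. Outside $\mathcal S$, its expected increment is $-\Delta^2/2$, so the required inequality holds. In $\mathcal S$, with probability at least $1-N/J$, all nodes send the same nonzero message and the state stays in $\mathcal S$. There,
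$$
\frac{\Delta^2}2+\mathbb E[P(\mathbf e')-P(\mathbf e)]\le\frac{\Delta^2}2\Big(1+\frac{N\tau^*}J\Big)\le\Delta^2\Big(1-\frac NJ\Big)\le\mathbb E\tilde g^2 .
$$
This proves $\Delta^2/2\preceq\tilde g^2$. ∎

### B.6 Proof of Lemma 6

Take $\theta_0=0$ and $T$ large. Define
$$
\alpha_i=(V_i+\delta)^{-1/2},\qquad H=\sum_{i\ge2}\frac1{\alpha_i},\qquad c_0=\frac1\pi-\frac14,\qquad\Gamma=\frac{c_0L_1b_1^2\alpha_1^2}{96N}.
$$
For SGD, read $a\equiv\alpha_i=1$, $b_1=\sigma_1$ and $x_k=\theta_k$. Since $c_0/96>1/1500$, it suffices to find problems with $TG^4\ge(1-o(1))F\Gamma H^2$, uniformly in $\eta$.

**Step 1: large learning rates.** Suppose $\eta\ge T^{-1/2}$. Let $\ell=c\min\{\sqrt\eta,1\}$ for a small constant $c$, so that $\ell\ge T^{-1/2}$ for large $T$. Use only coordinate 1, with base law uniform on $\{\pm b_1\}$ and
$$f(\theta)=L_1\ell\sqrt{\ell^2+\theta^2}.$$
By Lemma 1, with constants independent of $c$,
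$$
|\mathbb E_k(x_{k+1}-x_k)|\le K\eta\ell,\qquad\eta^2/K\le\mathbb E_k(x_{k+1}-x_k)^2\le K\eta^2 .
$$
In particular, $\mathbb E|x_T|\le K\eta(\ell T+\sqrt T)\le K\eta\ell T$.

Choose $w=\ell+K\eta$ so that $|\theta_k|\le\ell$ implies $x_k,x_{k+1}\in[-w,w]$. The function $R(x)=\sqrt{w^2+x^2}$ is convex and 1-Lipschitz, with $R''\ge1/(3w)$ on $[-w,w]$. Hence
$$
\mathbb E_k[R(x_{k+1})-R(x_k)]\ge\frac{\eta^2}{Kw}\mathbf 1_{\{|\theta_k|\le\ell\}}-K\eta\ell .
$$
Summing gives $\langle\mathbf 1_{\{|\theta|\le\ell\}}\rangle\le K(\ell^2/\eta+\ell)$, which is at most $\frac12$ for small $c$. Outside $[-\ell,\ell]$ we have $|f'|\ge L_1\ell/\sqrt2$. Therefore $G\ge\min\{\sqrt\eta,1\}/K$.

It follows that $TG^4\ge F\Gamma H^2$ for all $\eta\ge\Lambda/\sqrt T$, where $\Lambda$ is a large constant. From now on $\eta\le\Lambda/\sqrt T$, and $K$ may depend on $\Lambda$.

**Step 2: the ratchet.** Redefine $\ell$, and define $\epsilon$, by
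$$
\ell^2=\frac{\eta\alpha_1b_1^2}{3NL_1},\qquad\epsilon^4=\frac{F\Gamma H^2}T .
$$
Let $\Phi(0)=0$ and $\Phi'(z)=(\cos z)_+-\frac14$. Consider
$$
f_0(\theta)=\frac{L_1\ell^2}2\,\Phi(\theta_1/\ell)+\frac\epsilon H\sum_{i\ge2}\frac{\theta_i}{\alpha_i}.
$$
Then $\epsilon\le\|\nabla f_0\|_1\le KT^{-1/4}$ everywhere. In coordinate 1, the base law is uniform on $\{\pm b_1\}$ where $\cos(\theta_1/\ell)>0$, and is the point mass at $0$ elsewhere. The other coordinates use the noises in the statement.

We first run the algorithm on $f_0$. This is legitimate because Lemmas 1, 2 and 5 do not use a lower bound on the objective. We show that the noise drives coordinate 1 uphill fast enough to offset the descent of the others.

**Step 3: drift.** Let $U(z)=2z-\cos z$, so that $1\le U'\le3$ and $U''=\cos$. The mean of $\Phi'$ over a period is $c_0$, so $\Phi-c_0U/2$ is bounded. Let $S$ be $f_0$ with $\Phi$ replaced by $c_0U/2$. Then
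$$
|f_0(\theta_k)-S(x_k)|\le K/\sqrt T.\tag{11}
$$

Write $z=\theta_{k,1}/\ell$ and $a=a_{k,1}$. If $\cos z>0$, then $\mathbb E_ky_{k,1}^2\ge b_1^2/N$. Otherwise $\mathbb E_ky_{k,1}^2\le K\ell$.

Expand $\ell^2U(\cdot/\ell)$ to second order at $x_{k,1}$, and replace $x_{k,1}/\ell$ by $z$ in the derivatives. The Taylor remainder and this replacement each cost at most $K\eta^{5/2}$. The term $r_k$ costs at most $K(\ell+\eta)\eta/\sqrt T$. So, up to an error $KT^{-5/4}$, the conditional mean increment of $\ell^2U(x_{k,1}/\ell)$ is at least
$$
\frac{\eta aL_1\ell^2}2\Big(\frac14-3(\cos z)_+\Big)+\frac{\eta^2a^2b_1^2}{2N}(\cos z)_+
=\frac{\eta^2b_1^2}N\Big(\frac{a\alpha_1}{24}+\frac{a(a-\alpha_1)}2(\cos z)_+\Big).
$$
Up to the same error, the linear part of $S$ has mean increment $-\eta\epsilon^2H^{-2}\sum_{i\ge2}a_{k,i}/\alpha_i^2$.

Put
$$
\mathcal E_k=T^{-1/4}+(\alpha_1-a_{k,1})_++\sum_{i\ge2}(a_{k,i}-\alpha_i)_+ .
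$$
Combining the two parts and minimizing the quadratic in $\eta$ gives
$$
\mathbb E_k[S(x_{k+1})-S(x_k)]\ge\Gamma\eta^2-\frac{\epsilon^2}H\eta-\frac KT\mathcal E_k\ge-\frac F{4T}-\frac KT\mathcal E_k.\tag{12}
$$

**Step 4: concentration.** We have $(\alpha_1-a_{k,1})_+\le K(v_{k,1}-V_1)_+$ and $(a_{k,i}-\alpha_i)_+\le K(V_i-v_{k,i})_+$. Since $\omega\le KT^{-1/4}$, Lemmas 2 and 5 give $\langle\mathcal E\rangle\le KT^{-1/8}$.

The martingale part of $S(x_k)$ has increments at most $KT^{-3/4}$. By Doob's inequality, its largest absolute value has expectation at most $KT^{-1/4}$. Now (11), (12) and Markov's inequality show that, with probability at least $1-KT^{-1/8}$,
$$
f_0(\theta_k)>-F/2\qquad\text{for all }k\le T.\tag{13}
$$

**Step 5: truncation.** Let $\psi(0)=0$ and $\psi'(t)=\min\{1,(2+2t/F)_+\}$, and put $f=\psi\circ f_0$. Then $f(0)-\inf f\le3F/4$, and $f=f_0$ wherever $f_0\ge-F/2$. In the norms of Assumption 1, the Lipschitz constant of $\nabla f$ is at most
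$$\frac12+\frac2F\sup\|\nabla f_0\|_*^2,$$
which is at most 1 for large $T$. So $f$, with the same base laws, is a problem.

Couple the runs on $f$ and $f_0$ by using the same randomness. They coincide on the event (13), where every iterate has $\|\nabla f\|_1\ge\epsilon$. Hence $G\ge(1-KT^{-1/8})\,\epsilon$, that is, $TG^4\ge(1-o(1))F\Gamma H^2$. ∎
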